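# Limits of quantum capacity amplification for Werner private channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Wang showed that an erasure channel can amplify the quantum capacity of the channels $\mathcal N_{q,d}$, whose Choi states are private bits with a $d$-dimensional Werner shield. We ask whether any other helper, of any dimension and capacity, does better. Let the key qubit bypass the shield with a heralded probability $p$. For $\frac12\le q<1$, $d$ sufficiently large in terms of $q$, and $p\ge 1/(1+2\log d)$, we prove that the 50% erasure channel is exactly optimal: the potential quantum capacity equals $1-\frac12(1-p)h(q)$, where $h$ is the binary entropy. For $q=\frac{d+1}{2d}$, any $d\ge11$ suffices. Without heralding, the formula holds up to an error of $1/\log d$, and we show that it need not be exact. It follows that the factor $\frac12$ in the Smith–Yard conversion of private capacity into assisted quantum capacity is optimal. We also construct channels whose private capacity is almost twice their quantum capacity but which no channel can amplify, answering a question of Wu and Wang in the negative. The main tool is a sharp entropy contraction inequality for Werner–Holevo channels with an arbitrary quantum reference.

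## I. Introduction

### A. Background and Motivation

A private state protects a secret bit with a shield distributed between two parties [3]. When it is the Choi state of a channel, the receiver can turn the secret bit into a qubit if a second channel brings him the sender's part of the shield. Smith and Yard [2] showed that a 50% erasure channel, which has no capacity of its own, converts half of the private capacity in this way. Related activation effects appear in [4], [5]. Wu and Wang [1] studied the mechanism for the channels $\mathcal N_{q,d}$ and obtained the rate $1-\frac12h(q)$ with a 50% erasure helper.

These are achievability results. The erasure channel loses the shield half of the time, so a helper designed for the shield might be expected to do better. The largest gain over all helpers is the *potential quantum capacity* [6], [7],
$$
\mathcal Q_{\rm pot}(\mathcal N)=\sup_{\mathcal M}\,\big[\mathcal Q(\mathcal N\otimes\mathcal M)-\mathcal Q(\mathcal M)\big].
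$$
Restricting $\mathcal M$ to symmetric channels, such as the 50% erasure channel, gives the capacity $\mathcal Q_{ss}\le\mathcal Q_{\rm pot}$ of [6].

The standard upper bounds cannot decide this question. Hadamard liftings bound $\mathcal Q_{\rm pot}$ [7] and degradable extensions bound $\mathcal Q_{ss}$ [8], but both also bound the private capacity $\mathcal P$, which is at least $1$ here. Nor can one generally fix the size of the helper. For channels of full Kraus rank, a positive $\mathcal Q_{ss}$ is never attained in finite dimension in its single-letter formula [9].

### B. Our Contributions

*a) An exact potential capacity.* Let $\mathcal N_{q,d,p}$ act as $\mathcal N_{q,d}$ with probability $1-p$. Otherwise it delivers the key qubit intact and tells the receiver so. Its Choi state is again a private bit.

**Theorem I.1** (Informal; see Theorem III.1). *Let $q=\frac{d+1}{2d}$ with $d\ge11$, or let $\frac12\le q<1$ with $d$ sufficiently large in terms of $q$. If $p\ge1/(1+2\log d)$, then*
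$$
\mathcal Q_{\rm pot}(\mathcal N_{q,d,p})=1-\tfrac12(1-p)h(q),
$$
*and the $d$-dimensional 50% erasure channel attains this value. For smaller $p$, including $p=0$, the formula holds up to $1/\log d$.*

The unassisted capacity is $1-(1-p)h(q)+O(1/d)$. Thus the best helper recovers asymptotically half of what the shield takes away. In the exact regime, the theorem also gives the regularized capacity of a superadditive pair of channels. We do not use the spin alignment conjecture.

*b) How much privacy forces amplification.* Wu and Wang asked whether $\mathcal P>\mathcal Q$ guarantees amplification by some zero-capacity channel [1, Sec. VI]. The condition $\mathcal P>2\mathcal Q$ does, by [2]. We show that the constant $2$ cannot be lowered, even if all helpers are allowed (Theorem V.2).

*c) A sharp inequality for the shield.* In the same range of $q$ and $d$, we bound what any side information reveals about the phase hidden in a Werner shield, with the optimal constant (Theorem III.2). Passing from Hilbert–Schmidt contraction to entropy contraction is a known principle [11], and its cost is known to be logarithmic in the dimension [12], [13]. An exact capacity allows no loss in the constant, so we give a direct proof of the version we need.

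That proof starts from standard integral representations of relative entropy [11], [14]. It pulls observables back through a channel, as in [5], [15]. Comparing a private state with its key-dephased version follows Christandl and Ferrara [10].

### C. Organization of This Paper

- **Section II** fixes notation and defines the channels.
- **Section III** derives the capacity formula from the shield inequality.
- **Section IV** proves the shield inequality.
- **Section V** gives three applications.

## II. Preliminary

**Notation.**

- All systems are finite-dimensional, $\log$ has base $2$, and $x_+=\max\{x,0\}$.
- $\pi=I/d$, and $\Psi$ is a normalized maximally entangled state.
- $\mathcal E_d$ is the 50% erasure channel on $\mathbb C^d$. Identity maps on spectator systems are omitted.

### A. Capacities

The coherent information $I(R\rangle B)=S(B)-S(RB)$ is convex in the state and does not increase under channels on $B$. Its maximum over the inputs of a channel is $\mathcal Q^{(1)}$, whose regularization is $\mathcal Q$. Coherent information averages over classical flags held by the receiver. For direct sums, $\mathcal Q^{(1)}(\mathcal N_0\oplus\mathcal N_1)=\max_i\mathcal Q^{(1)}(\mathcal N_i)$ [16].

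Removing copies of $\mathcal N$ one at a time gives the reduction [7, Lemma 6]
$$
\mathcal Q^{(1)}(\mathcal N\otimes\mathcal M)\le\mathcal Q^{(1)}(\mathcal M)+K\ \text{ for all }\mathcal M
\quad\Longrightarrow\quad \mathcal Q_{\rm pot}(\mathcal N)\le K. \tag{1}
$$

### B. Private channels

The Werner–Holevo channels from $A=\mathbb C^d$ to $B=\mathbb C^d$ are
$$
\mathcal W_\pm(X)=\frac{\operatorname{tr}(X)I\pm X^T}{d\pm1}.
$$
Their Choi states are the normalized projectors onto the symmetric and antisymmetric subspaces. Put $q_+=q$ and $q_-=1-q$. On a key qubit $a$, let $Z_+=I$ and let $Z_-$ be the Pauli $Z$. The channel of [1] and its heralded version are
$$
\mathcal N_{q,d}(\rho^{aA})=\sum_\pm q_\pm Z_\pm\mathcal W_\pm(\rho)Z_\pm,
\qquad
\mathcal N_{q,d,p}(\rho)=(1-p)\,\mathcal N_{q,d}(\rho)+p\,\rho^a\otimes|e\rangle\langle e|,
$$
where $|e\rangle\perp B$. Each Choi state mixes two Bell states with orthogonal shield states, so it is a private bit. In particular, a uniform key bit with shield input $\pi$ shows that $\mathcal P\ge1$.

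Write $q_d=\frac{d+1}{2d}$ and $\mathcal N_d=\mathcal N_{q_d,d}$. Then
$$
\mathcal N_d\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}
=\frac1d\begin{pmatrix}\operatorname{tr}(X_{00})I&X_{01}^T\\X_{10}^T&\operatorname{tr}(X_{11})I\end{pmatrix}. \tag{2}
$$

Let $\overline{\mathcal W}=\sum_\pm q_\pm\mathcal W_\pm$. For $q=q_d$ this is the constant channel $\Pi(X)=\operatorname{tr}(X)\pi$. For $q\ge\frac12$ it has two further properties:

- It is a measure-and-prepare channel, because its Choi state is a separable Werner state [17].
- The map $2\Pi-\overline{\mathcal W}$ is completely positive, because $2q_d\ge q$ and $2(1-q_d)\ge1-q$.

## III. Maximal amplification for private channels

> How large can $\mathcal Q(\mathcal N_{q,d,p}\otimes\mathcal M)-\mathcal Q(\mathcal M)$ be when $\mathcal M$ is unrestricted?

Call $(q,d)$ *admissible* if one of the following holds:

1. $q=q_d$ and $d\ge11$;
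2. $\frac12\le q<1$ and $\ln d\ge90(1-q)^{-3}$.

**Theorem III.1.** *Let $(q,d)$ be admissible and $p\in[0,1]$. Set*
$$
Q_*=1-\tfrac12(1-p)h(q),\qquad \nu=\frac{(1-p)h(q)}{2\log d},
$$
*and let $\beta=0$ if $q=q_d$ and $\beta=1$ otherwise. Then $\mathcal Q^{(1)}(\mathcal N_{q,d,p}\otimes\mathcal E_d)\ge Q_*$, and every channel $\mathcal M$ satisfies*
$$
\mathcal Q^{(1)}(\mathcal N_{q,d,p}\otimes\mathcal M)\le\mathcal Q^{(1)}(\mathcal M)+Q_*+(1+\beta)(\nu-p)_+. \tag{3}
$$
*Consequently, if $p\ge1/(1+2\log d)$, then*
$$
\mathcal Q(\mathcal N_{q,d,p}\otimes\mathcal E_d)=\mathcal Q_{ss}(\mathcal N_{q,d,p})=\mathcal Q_{\rm pot}(\mathcal N_{q,d,p})=Q_*.
$$

The last assertion follows from the first two and (1), since the condition on $p$ implies $p\ge\nu$. The upper bound rests on the following inequality, proved in Section IV.

**Theorem III.2** (Shield inequality). *Let $(q,d)$ be admissible. For every system $Y$ and every state $\rho^{AY}$,*
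$$
\sum_\pm q_\pm D\big(\mathcal W_\pm(\rho)\,\big\|\,\overline{\mathcal W}(\rho)\big)
\le\frac{h(q)}{2\log d}\,\big(\log d-S(A|Y)_\rho\big). \tag{4}
$$
*Equality holds for $\rho=\Psi$.*

The left side is the Holevo information about the sign $\pm$. By (4), learning more than half of its entropy requires $S(A|Y)<0$. We will show that a helper achieving this could have earned more by transmitting the shield as a message.

### A. Lower bound on the joint capacity

We use the input $\Psi^{Ra}\otimes\Psi^{AA'}$ of [1, Prop. III.2], with $A'$ sent through $\mathcal E_d$.

In the heralded branch the coherent information is $1$. In the other branch, if $A'$ arrives, Bob measures the symmetry of $A'B$ and corrects the phase, again obtaining $1$. If $A'$ is erased, $B$ is independent of the sign and the coherent information is $1-h(q)$. The average is $Q_*$.

### B. Upper bound for an arbitrary helper

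Let $\mathcal M:A'\to C$, take any pure input on $RaAA'$, and let $\rho^{RaAC}$ be the state after $\mathcal M$ has acted. A hat denotes dephasing of $a$ in the computational basis.

*Step 1: three rates bounded by the helper alone.* Define
$$
I_0=I(R\rangle aC)_{\hat\rho},\qquad
I_1=I(RA\rangle aC)_{\hat\rho},\qquad
I_2=I(R\rangle aBC)_{\overline{\mathcal W}(\hat\rho)}.
$$
Since $a$ is classical in $\hat\rho$, both $I_0$ and $I_1$ are averages of coherent informations of $\mathcal M$, on possibly mixed inputs. The same is true of $I_2$ once $B$ is replaced by the measurement outcome from which $\overline{\mathcal W}$ prepares it. That replacement cannot decrease $I_2$. Hence
$$
I_0,\ I_1,\ I_2\le\mathcal Q^{(1)}(\mathcal M). \tag{5}
$$
We also have $I_1-I_0=-S(A|aRC)_{\hat\rho}$ and
$$
I_2-I_0=I(R:B|aC)\le D\big(\overline{\mathcal W}(\hat\rho)\,\big\|\,\Pi(\hat\rho)\big)\le\beta. \tag{6}
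$$
The first inequality uses $S(B|aC)\le\log d$. The second uses $\overline{\mathcal W}(\hat\rho)\le2\Pi(\hat\rho)$, or $\overline{\mathcal W}=\Pi$ when $q=q_d$.

*Step 2: comparison with a dephased key.* Dephasing $a$ cannot decrease the entropy of Bob's marginal. It increases the entropy of a joint state $\tau$ by exactly $D(\tau\|\hat\tau)$. The coherent information of $\tau$ therefore exceeds that of $\hat\tau$ by at most $D(\tau\|\hat\tau)$.

The heralded branch thus contributes at most $I_0+c$, where
$$
c=S(aRC)_{\hat\rho}-S(aRC)_\rho\in[0,1].
$$
The other branch contributes at most $I_2+D(\tau\|\hat\tau)$, where
$$
\tau=\sum_\pm q_\pm Z_\pm\mathcal W_\pm(\rho)Z_\pm,\qquad
\hat\tau=\sum_\pm\tfrac12Z_\pm\overline{\mathcal W}(\rho)Z_\pm .
$$

*Step 3: applying the shield inequality.* Keep the sign in a classical register in both $\tau$ and $\hat\tau$. Data processing, followed by (4) with $Y=aRC$, gives
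$$
D(\tau\|\hat\tau)\le1-h(q)+\frac{h(q)}{2\log d}\big(\log d-S(A|aRC)_\rho\big).
$$
Dephasing raises $S(aARC)$ by at most $1$ and raises $S(aRC)$ by $c$. Therefore
$$
-S(A|aRC)_\rho\le I_1-I_0+1-c.
$$

*Step 4: averaging the branches.* The coherent information of $\mathcal N_{q,d,p}\otimes\mathcal M$ is at most
$$
\begin{aligned}
&p(I_0+c)+(1-p)\big(I_2+1-\tfrac12h(q)\big)+\nu(I_1-I_0+1-c)\\
&\qquad=Q_*+(1-p)I_2+\nu I_1+(p-\nu)(I_0+c-1).
\end{aligned} \tag{7}
$$
If $p\ge\nu$, the coefficients $1-p$, $\nu$ and $p-\nu$ form a probability vector. Then (5) and $c\le1$ give (3).

If $p<\nu$, use $I_0+c-1\ge I_2-1-\beta$, which follows from (6). This bounds (7) by
$$
Q_*+(1-\nu)I_2+\nu I_1+(1+\beta)(\nu-p).
$$
Since $\nu\le1$, (5) again gives (3). This proves Theorem III.1. ∎

### C. The unassisted capacity

**Proposition III.3.** *For all $d\ge2$ and $p,q\in[0,1]$,*
$$
0\le\mathcal Q(\mathcal N_{q,d,p})-\big[1-(1-p)h(q)\big]\le\log\frac{d+1}{d-1}.
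$$

*Proof.* For the lower bound, Bob discards the shield and keeps the herald.

For the upper bound we use the Rains bound [18]:
$$
\mathcal Q(\mathcal N)\le\max_\phi\ \min\big\{D(\mathcal N(\phi)\|\xi):\ \xi\ge0,\ \|T(\xi)\|_1\le1\big\},
$$
where $\phi$ ranges over pure inputs with a reference and $T$ transposes Bob's system.

By (2), $T\circ\mathcal N_d$ is the sum of a channel and the map $X\mapsto\frac1{2d}\sigma_x(X-ZXZ)\sigma_x$, with the Pauli matrices acting on $a$. Its diamond norm is therefore at most $1+1/d$. So
$$
\xi=\frac{(1-p)\,\mathcal N_d(\phi)+p\,\hat\phi^{Ra}\otimes|e\rangle\langle e|}{1+1/d}
$$
is feasible. Data processing bounds the relative entropy by
$$
p+(1-p)D(q\|q_d)+\log(1+1/d).
$$
Finally, the binary relative entropy satisfies $D(q\|q_d)\le1-h(q)+\log\frac d{d-1}$. ∎

For example, $d=11$, $q=6/11$ and $p=1/7$ give
$$
\mathcal Q<0.42,\qquad\mathcal Q_{\rm pot}=1-\tfrac37h(6/11)\approx0.574,\qquad\mathcal P\ge1.
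$$

## IV. Entropy contraction for the shield

In this section entropies are in nats and $N=d^2$. Fix $\rho^{AY}$, restrict $Y$ to the support of $\rho^Y$, and put $\sigma=\pi\otimes\rho^Y>0$. Thus $D(\rho\|\sigma)=\ln d-S(A|Y)_\rho$. We identify $B$ with $A$.

### A. Relative entropy through a Schur complement

For $\theta\in[0,1]$ let $\mathbb J_\tau(X)=\theta\tau X+(1-\theta)X\tau$. With $\Delta=\rho-\sigma$, define
$$
\Gamma_t(\rho)=\frac t{(1+t)^2}\int_0^1\operatorname{tr}\big[\Delta\,\mathbb J_{\rho+t\sigma}^{-1}(\Delta)\big]\,d\theta,\qquad t>0.
$$
The function $z\mapsto D(\sigma+z\Delta\|\sigma)$ and its first derivative vanish at $0$. Its second derivative is $\int_0^1\operatorname{tr}[\Delta\,\mathbb J^{-1}_{\sigma+z\Delta}(\Delta)]\,d\theta$, because
$$
\int_0^1\frac{d\theta}{\theta x+(1-\theta)y}=\frac{\ln x-\ln y}{x-y}.
$$
Taylor's formula and the substitution $z=1/(1+t)$ give
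$$
D(\sigma+\lambda\Delta\|\sigma)=\int_0^\infty\Big(\lambda-\frac{1-\lambda}t\Big)_+\Gamma_t(\rho)\,dt,\qquad0\le\lambda\le1. \tag{8}
$$
The case $\lambda=1$ follows by continuity and monotone convergence.

Fix $\theta$ and give the operators on $AY$ the inner product $\langle X,X'\rangle=\operatorname{tr}[X^\dagger\mathbb J_\sigma(X')]$. This Hilbert space is the tensor product of the operators on $A$, with their normalized Hilbert–Schmidt product, and a weighted space of operators on $Y$. It splits orthogonally into
$$
\mathcal H_0=\{I^A\otimes U^Y\},\qquad\mathcal H_1=\{X:\operatorname{tr}_AX=0\}.
$$
The operator $\mathbb K=\mathbb J_\sigma^{-1}\mathbb J_\rho$ is positive on this space, since
$$
\langle X,\mathbb KX'\rangle=\theta\operatorname{tr}(\rho X'X^\dagger)+(1-\theta)\operatorname{tr}(\rho X^\dagger X'). \tag{9}
$$
Its compression to $\mathcal H_0$ is the identity, because $\rho^Y=\sigma^Y$. Write
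$$
\mathbb K=\begin{pmatrix}1&b^\dagger\\b&g\end{pmatrix},\qquad\Sigma_\rho(t)=b^\dagger(g+t)^{-1}b.
$$
Positivity of $\mathbb K$ implies $0\le\Sigma_\rho(t)\le1$.

**Lemma IV.1.** *With $f_t(x)=\dfrac{tx}{(1+t)(1+t-x)}$,*
$$
\Gamma_t(\rho)=\int_0^1\big\langle I,f_t(\Sigma_\rho(t))I\big\rangle\,d\theta.
$$

*Proof.* We have $\Delta=\mathbb J_\sigma(\mathbb K-1)I$ and $\mathbb J_{\rho+t\sigma}=\mathbb J_\sigma(\mathbb K+t)$. Hence the trace in the definition of $\Gamma_t$ is the expectation, in the vector $I\in\mathcal H_0$, of
$$
(\mathbb K-1)^2(\mathbb K+t)^{-1}=\mathbb K+t-2(1+t)+(1+t)^2(\mathbb K+t)^{-1}.
$$
By block inversion, the compression of $(\mathbb K+t)^{-1}$ to $\mathcal H_0$ is $(1+t-\Sigma_\rho(t))^{-1}$. The displayed operator therefore compresses to $(1+t)\Sigma_\rho(t)(1+t-\Sigma_\rho(t))^{-1}$. ∎

The next lemma is where the dimension of $A$ enters. Nothing depends on the dimension of $Y$.

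**Lemma IV.2.** *The operator $r(s)=(1+s)\,\Sigma_\rho((N-1)s)$ is nonincreasing in $s>0$, and $0\le r(s)\le1$.*

*Proof.* Expand $X\in\mathcal H_1$ as $\sum_{j=1}^{N-1}V_j\otimes X_j$, where the $V_j$ are the traceless Weyl unitaries. The operator Cauchy–Schwarz inequality gives
$$
X^\dagger X\le(N-1)\,I\otimes\sum_jX_j^\dagger X_j,\qquad
XX^\dagger\le(N-1)\,I\otimes\sum_jX_jX_j^\dagger.
$$
By (9), $\langle X,\mathbb KX\rangle\le(N-1)\langle X,X\rangle$, that is, $g\le N-1$.

For $0\le x\le N-1$, the function $(1+s)/(x+(N-1)s)$ is nonincreasing in $s$. Hence so is $r(s)$. Finally, $r(s)\le r(s')\le1+s'$ for all $0<s'\le s$, so $r(s)\le1$. ∎

**Lemma IV.3.** *Let $\mathcal W$ be a unital channel on $A$, and let $\kappa>0$ satisfy $\|\mathcal W(X)\|_2^2\le\kappa\|X\|_2^2$ for all traceless $X$. Then*
$$
\Sigma_{\mathcal W(\rho)}(t)\le\Sigma_\rho(t/\kappa).
$$

*Proof.* The states $\rho$ and $\mathcal W(\rho)$ have the same $\sigma$, hence the same Hilbert space. For $U\in\mathcal H_0$,
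$$
\langle U,\Sigma_\rho(t)U\rangle=\max_{X\in\mathcal H_1}\big\{2\operatorname{Re}\langle X,\mathbb KU\rangle-\langle X,\mathbb KX\rangle-t\langle X,X\rangle\big\}.
$$
Let $\mathbb K'$ be the operator associated with $\mathcal W(\rho)$. Given $X\in\mathcal H_1$, put $X'=\mathcal W^\dagger(X)$, which also lies in $\mathcal H_1$. Then:

- $\langle X,\mathbb K'U\rangle=\langle X',\mathbb KU\rangle$, by (9), since $U$ acts only on $Y$.
- $\langle X,\mathbb K'X\rangle\ge\langle X',\mathbb KX'\rangle$, by the Schwarz inequality for $\mathcal W^\dagger$.
- $\langle X,X\rangle\ge\kappa^{-1}\langle X',X'\rangle$, by the tensor product structure, since $\mathcal W$ and $\mathcal W^\dagger$ have the same norm on traceless operators.

Substituting these into the variational formula for $\Sigma_{\mathcal W(\rho)}(t)$ proves the claim. ∎

### B. Matching the input and output integrals

**Proposition IV.4.** *Let $d\ge11$, and let $\mathcal W$ be as in Lemma IV.3 with $\kappa=\frac{m-1}{N-1}$. Let $w:(0,\infty)\to[\epsilon,1]$ be measurable, with $\epsilon>0$. Assume either*

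- *(a) $w$ is constant and $\frac{11}6\le m\le N$; or*
- *(b) $\frac{11}6\le m\le\frac{11}5$ and $\ln d\ge50\epsilon^{-3}$.*

*Then*
$$
\int_0^\infty w(t)\,\Gamma_t(\mathcal W(\rho))\,dt\le\frac{D(\rho\|\sigma)}{\ln N}\int_0^\infty\frac{w(t)\,(m-1)}{(1+t)(t+m)}\,dt. \tag{10}
$$
*In particular, $D(\mathcal W(\rho)\|\sigma)\le\frac{\ln m}{\ln N}D(\rho\|\sigma)$ whenever $\frac{11}6\le m\le N$.*

*Proof.* For $s,\omega>0$ define
$$
G(s,\omega)=\int_0^1\Big\langle I,\frac{r(s)}{1+\omega(1-r(s))}\,I\Big\rangle\,d\theta.
$$
On $[0,1]$, the function $x\mapsto x/(1+\omega(1-x))$ is operator monotone, and it decreases with $\omega$. By Lemma IV.2, $G$ is nonincreasing in both arguments.

Put $t=(m-1)s$. Lemma IV.3 gives $\Sigma_{\mathcal W(\rho)}(t)\le r(s)/(1+s)$. Since $f_t$ is operator monotone on $[0,1]$, Lemma IV.1 yields
$$
\Gamma_t(\mathcal W(\rho))\le\frac{m-1}{(1+t)(t+m)}\;G\Big(\frac t{m-1},\frac{m-1}{t(t+m)}\Big). \tag{11}
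$$
For $\mathcal W=\mathrm{id}$ and $m=N$ this is an equality.

Now substitute $m^u=(t+m)/(t+1)$, with $u\in(0,1)$. The measure $\frac{(m-1)\,dt}{(1+t)(t+m)}$ becomes $\ln m\,du$. Writing $y=\frac12\ln m$, the arguments of $G$ become
$$
s_m(u)=\frac1{m^u-1}-\frac1{m-1}=\frac{\coth uy-\coth y}2,
$$
$$
\omega_m(u)=\frac{(1-m^{-u})^2}{m^{1-u}-1}=\frac{2\sinh^2uy}{e^{(1+u)y}\sinh((1-u)y)}.
$$
In particular, (8) and the equality case of (11) give
$$
D(\rho\|\sigma)=\ln N\int_0^1G(s_N(v),\omega_N(v))\,dv. \tag{12}
$$

Regard $w$ as a function of $u$, and set $v=v(u)=\int_0^uw\big/\int_0^1w$. It suffices to prove
$$
s_m(u)\ge s_N(v),\qquad\omega_m(u)\ge\omega_N(v). \tag{13}
$$
Indeed, monotonicity of $G$, a change of variables from $u$ to $v$, and (12) then give (10). Put $\ell=\ln d$.

*Case (a).* Here $v=u$ and $y\le\ell$. The inequality $\sinh uy\le u\sinh y$ shows that $\partial_ys_m(u)\le0$, which proves the first half of (13).

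For the second half, let
$$
\delta(z)=\ln\frac{y\sinh z\ell}{\ell\sinh zy}.
$$
This function is even and vanishes at $0$. It is convex, since $\delta''(z)=y^2/\sinh^2zy-\ell^2/\sinh^2z\ell\ge0$. Hence $0\le\delta(z)\le z\delta(1)$ on $[0,1]$, and
$$
\begin{aligned}
\ln\frac{\omega_m(u)}{\omega_N(u)}&=(1+u)(\ell-y)-\ln\frac\ell y+\delta(1-u)-2\delta(u)\\
&\ge(1+u)(\ell-y)-\ln\frac\ell y-2u\,\delta(1).
\end{aligned}
$$
The last expression is affine in $u$. At $u=i\in\{0,1\}$ it equals $\ln[\psi_i(\ell)/\psi_i(y)]$, where
$$
\psi_0(z)=\frac{e^z}z,\qquad\psi_1(z)=\frac z{(1-e^{-2z})^2}.
$$
The derivatives of these functions have the signs of $z-1$ and $e^{2z}-1-4z$, respectively. Each therefore first decreases and then increases. So it is enough to check $\psi_i(y_0)\le\psi_i(\ell)$ at $y_0=\frac12\ln\frac{11}6$. For $d\ge11$,
$$
\psi_0(y_0)<4.47<\frac{11}{\ln11}\le\psi_0(\ell),\qquad\psi_1(y_0)<1.47<\ell\le\psi_1(\ell).
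$$

*Case (b).* The bounds on $w$ give
$$
\epsilon u\le v\le u/\epsilon,\qquad\epsilon(1-u)\le1-v\le(1-u)/\epsilon.
$$
Convexity of the exponential gives
$$
s_m(u)\ge\frac{1-u}{(m-1)u}\ge\frac56\,\frac{1-u}u,\qquad
\omega_m(u)\ge\frac{m-1}{m^2}\,\frac{u^2}{1-u}\ge\frac6{25}\,\frac{u^2}{1-u}.
$$
On the other side,
$$
s_N(v)=\frac{\sinh((1-v)\ell)}{2\sinh(v\ell)\sinh\ell}\le\frac{1-v}{2v\ell},\qquad
\omega_N(v)=\frac{(1-e^{-2v\ell})^2}{e^{2(1-v)\ell}-1}\le\frac{12v^2}{(1-v)\ell}.
$$
To check the last bound for $v\ge\frac12$, note that the numerator is at most $4v^2$ and the denominator is at least $2(1-v)\ell$. For $v\le\frac12$, the numerator is at most $4v^2\ell^2$, and the cubic term of the exponential makes the denominator at least $(1-v)\ell^3/3$.

Thus (13) holds if $1/(2\epsilon^2\ell)\le5/6$ and $12/(\epsilon^3\ell)\le6/25$. Both follow from $\ell\ge50\epsilon^{-3}$. ∎

### C. Proof of Theorem III.2

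On traceless operators, $\mathcal W_\pm(X)=\pm X^T/(d\pm1)$. So Lemma IV.3 applies with $\kappa=(d\pm1)^{-2}$, which corresponds to
$$
m_\pm=\frac{2d}{d\pm1}\in\Big[\frac{11}6,\frac{11}5\Big].
$$
Write $\rho_\pm=\mathcal W_\pm(\rho)$ and $\bar\rho=\overline{\mathcal W}(\rho)$. Since $\sum_\pm(d\pm1)(\rho_\pm-\sigma)=0$,
$$
\bar\rho=\sigma+\sum_\pm\lambda_\pm(\rho_\pm-\sigma),\qquad
\lambda_\pm=\Big(q_\pm-q_\mp\frac{d\pm1}{d\mp1}\Big)_+.
$$
At most one of $\lambda_\pm$ is nonzero. By (8), the left side of (4) is
$$
\sum_\pm q_\pm D(\rho_\pm\|\sigma)-D(\bar\rho\|\sigma)=\sum_\pm\int_0^\infty w_\pm(t)\,\Gamma_t(\rho_\pm)\,dt, \tag{14}
$$
where
$$
w_\pm(t)=q_\pm-\Big(\lambda_\pm-\frac{1-\lambda_\pm}t\Big)_+.
$$

If $q=q_d$, both weights are constant and case (a) of Proposition IV.4 applies. Otherwise $1\ge w_\pm\ge q_\pm-\lambda_\pm\ge\frac56(1-q)$, and case (b) applies because $50(6/5)^3<90$. In either case (14) is at most
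$$
\frac{D(\rho\|\sigma)}{\ln N}\sum_\pm\int_0^\infty\frac{w_\pm(t)\,(m_\pm-1)}{(1+t)(t+m_\pm)}\,dt. \tag{15}
$$

To evaluate the sum, apply (14) to $\rho=\Psi$. Then $\sigma=I/N$, and $\rho_\pm$ equals $m_\pm\sigma$ on its support. Direct substitution gives
$$
\Gamma_t(\rho_\pm)=\frac{m_\pm-1}{(1+t)(t+m_\pm)}.
$$
The sum in (15) is therefore the Holevo information of two orthogonal states with weights $q_\pm$, namely $h(q)$. This proves (4). Since $D(\Psi\|I/N)=\ln N$, it also proves the equality claim. ∎

## V. Applications

By Theorem III.1, for $d\ge11$ and every $\mathcal M$,
$$
\mathcal Q^{(1)}(\mathcal N_d\otimes\mathcal M)\le\mathcal Q^{(1)}(\mathcal M)+K_d,\qquad
K_d=1-\frac{h(q_d)}2\Big(1-\frac1{\log d}\Big). \tag{16}
$$
Here $K_{11}<0.647$, and $K_d\to\frac12$ as $d\to\infty$.

### A. Application 1: The Smith–Yard factor is optimal

Smith and Yard [2] proved that every channel satisfies $\mathcal Q^{(1)}(\mathcal N\otimes\mathcal E_L)\ge\frac12\mathcal P^{(1)}(\mathcal N)$ for sufficiently large $L$, where $\mathcal P^{(1)}$ is the one-use private information. Applying this to tensor powers gives
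$$
\sup_L\mathcal Q(\mathcal N\otimes\mathcal E_L)\ge\tfrac12\mathcal P(\mathcal N). \tag{17}
$$

**Corollary V.1.** *Over channels with $\mathcal P>0$,*
$$
\inf_{\mathcal N}\frac{\mathcal Q_{ss}(\mathcal N)}{\mathcal P(\mathcal N)}=\inf_{\mathcal N}\frac{\mathcal Q_{\rm pot}(\mathcal N)}{\mathcal P(\mathcal N)}=\frac12.
$$

*Proof.* The lower bound is (17). For the upper bound, $\mathcal P(\mathcal N_d)\ge1$, while (1) and (16) give $\mathcal Q_{\rm pot}(\mathcal N_d)\le K_d\to\frac12$. ∎

### B. Application 2: Excess privacy without amplification

**Theorem V.2.** *If $\mathcal P(\mathcal N)>2\mathcal Q(\mathcal N)$, then some 50% erasure channel amplifies $\mathcal N$. For every $\alpha<2$, there is a channel $\mathcal K$ with $\mathcal Q(\mathcal K)>0$ and $\mathcal P(\mathcal K)>\alpha\,\mathcal Q(\mathcal K)$ such that*
$$
\mathcal Q(\mathcal K\otimes\mathcal M)=\mathcal Q(\mathcal K)+\mathcal Q(\mathcal M)\qquad\text{for every channel }\mathcal M.
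$$

*Proof.* The first claim follows from (17).

For the second, choose $d\ge11$ and positive integers $k,n$ with $k\ge nK_d$ and $n>\alpha k$. This is possible because $K_d\to\frac12$. Put
$$
\mathcal K=\mathcal N_d^{\otimes n}\oplus\mathrm{id}_{2^k}.
$$
The channel $\mathcal K\otimes\mathcal M$ is a direct sum, and each summand has $\mathcal Q^{(1)}$ at most $k+\mathcal Q^{(1)}(\mathcal M)$. For the first summand, apply (16) $n$ times. For the second, use subadditivity of the output entropy, noting that the identity channel has no environment.

By (1), $\mathcal Q_{\rm pot}(\mathcal K)\le k$. The noiseless summand gives $\mathcal Q(\mathcal K)\ge k$. Hence $\mathcal Q(\mathcal K)=k$, and additivity holds with every $\mathcal M$. The other summand gives $\mathcal P(\mathcal K)\ge n>\alpha k$. ∎

For an explicit counterexample to the question of [1], take $\mathcal K=\mathcal N_{11}^{\otimes3}\oplus\mathrm{id}_4$. Since $3K_{11}<2$, it has $\mathcal P\ge3$ and $\mathcal Q=\mathcal Q_{\rm pot}=2$.

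### C. Application 3: The exact formula can fail without heralding

The maximally entangled ansatz of [1] is optimal in the exact regime of Theorem III.1. For the unheralded channel $\mathcal N_d$, a larger erasure channel does slightly better.

**Proposition V.3.** *For every $d\ge2$,*
$$
\mathcal Q^{(1)}(\mathcal N_d\otimes\mathcal E_{d^2})\ge\frac12\Big(1+\frac1{d^2}\Big)>1-\frac12h(q_d).
$$

*Proof.* Let $F$ denote the swap. Send two qudits $C_1C_2$ through the erasure channel, using the input
$$
\frac1{\sqrt2}\sum_{x=0}^1|x\rangle^{R_0}|x\rangle^a\,(F^{C_1C_2})^x\,|\Psi\rangle^{AC_1}|\Psi\rangle^{R_1C_2}.
$$

If $C_1C_2$ arrives, Bob undoes the controlled swap, which commutes with $\mathcal N_d$. He then corrects the phase using $C_1B$. The coherent information is $1+\log d$.

If $C_1C_2$ is erased, the off-diagonal input block is $F^{AR_1}/(2d^2)$. By (2) and $F^{T_A}=d\Psi$, the output together with the reference is
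$$
\frac1{2d^2}\begin{pmatrix}I&\Psi^{BR_1}\\\Psi^{BR_1}&I\end{pmatrix}
$$
in the basis $|00\rangle,|11\rangle$ of $R_0a$. Its entropy is $1+2\log d-d^{-2}$, while Bob's entropy is $1+\log d$. The coherent information is $d^{-2}-\log d$.

Averaging the two cases proves the first inequality. The second is $1-h(\frac{1+z}2)<z^2$ at $z=1/d$. That inequality holds for $0<z<1$, because its left side is a power series in $z^2$ with no constant term and with positive coefficients summing to $1$. ∎

## VI. Conclusion and Outlook

For admissible parameters and $p\ge1/(1+2\log d)$, no helper improves on the 50% erasure channel for the private channels $\mathcal N_{q,d,p}$. For the original channels of [1], we obtain
$$
\lim_{d\to\infty}\mathcal Q_{\rm pot}(\mathcal N_{q,d})=1-\tfrac12h(q),\qquad\tfrac12\le q<1.
$$
These converses show that one half is the largest fraction of the private capacity that assistance can guarantee for every channel.

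*Limitations and open problems:*

- We have not determined $\mathcal Q_{\rm pot}(\mathcal N_d)$ at finite $d$. For $d\ge11$ it lies between $\frac12(1+d^{-2})$ and $K_d$.
- The dimension required when $q\ne q_d$ is very large and has not been optimized.
- The range $q<\frac12$ is not covered, because the bound on $I_2$ uses that $\overline{\mathcal W}$ is entanglement breaking.
- Theorem V.2 leaves open the boundary case $\mathcal P=2\mathcal Q>0$.
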